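\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vare}{\varepsilon}
\newcommand{\varr}{\varrho}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\begin{document}

\title{A short proof of the Poisson and compound Poisson limit theorems
for a nearly critical INAR(1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an inhomogeneous INAR(1) process whose coefficients $\varr_n<1$ tend to
one, with $\sum_n(1-\varr_n)=\infty$. Gy\"orfi, Isp\'any, Pap and Varga proved that
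it has a Poisson or compound Poisson limit law when the factorial moments of the
immigration, divided by $1-\varr_n$, have suitable limits. We give a short proof
under the same hypotheses. It rests on one application of the mean value theorem
and a telescoping inequality.

\emph{Keywords:} INAR(1) process; branching process with immigration; generating
function; compound Poisson distribution

\emph{AMS 2020 Subject Classification:} Primary 60J80, Secondary 60F05
\end{abstract}

\section{Introduction}

By an inhomogeneous INAR(1) process we mean a sequence $(X_n)_{n\in\ZZ_+}$ given by
\[
  X_0=0,\qquad X_n=\sum_{j=1}^{X_{n-1}}\xi_{n,j}+\vare_n,\quad n\in\NN,
\]
where all the $\xi_{n,j}$ and $\vare_n$ are independent, $\xi_{n,j}$ is a Bernoulli
variable with mean $\varr_n$, and $\vare_n$ takes values in $\ZZ_+$. Thus at time $n$
each member of a population survives with probability $\varr_n$, and $\vare_n$
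immigrants arrive. We work in the nearly critical regime
\begin{equation}\label{NC}
  \varr_n<1\ \text{ for all } n,\qquad \lim_{n\to\infty}\varr_n=1,\qquad
  \sum_{n=1}^\infty(1-\varr_n)=\infty .
\end{equation}
The conditions on the immigration involve its factorial moments and their
normalized versions,
\[
  m_{n,j}:=\EE\,\vare_n(\vare_n-1)\cdots(\vare_n-j+1),\qquad
  \lambda_{n,j}:=\frac{m_{n,j}}{j(1-\varr_n)},\qquad n,j\in\NN .
\]

For the homogeneous model see Al-Osh and Alzaid \cite{AA}. The regime \eqref{NC} was
introduced by Gy\"orfi et al.\ \cite{GIPV}. They showed that in this regime $X_n$ has a
Poisson limit if $\lambda_{n,1}$ converges and $\lambda_{n,2}\to0$. They obtained a
compound Poisson limit in two cases: when $\lambda_{n,1},\dots,\lambda_{n,J}$
converge and the last limit is zero, and when all the $\lambda_{n,j}$ converge and
so do the alternating series \eqref{mu} formed from their limits. Kevei \cite{K} and
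Kevei and Kubatovics \cite{KK1} weakened the last condition and allowed non-Bernoulli
offspring. A multitype version is studied in Gy\"orfi et al.\ \cite{GIKP}.

The proofs in \cite{GIPV,K,KK1} follow a common plan. The law of $X_n$ is written as a
convolution of $n$ laws. This convolution is approximated by an accompanying
compound Poisson law, through generating functions or in total variation. The limit
of the accompanying law is then computed from a Toeplitz type lemma
\cite[Lemma 5]{GIPV} for the weights $(1-\varr_k)(\varr_{k+1}\cdots\varr_n)^j$, with
one array of weights for each order $j$.

The purpose of this note is to prove the theorems of \cite{GIPV} without any of these
three steps. We insert the limiting generating function into the one-step recursion
of the process. The error is small compared with the distance by which the recursion
moves the argument of the generating function, and these distances add up to at most
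one.

We share with \cite{GIPV} the recursion itself and the Taylor expansion of the
immigration generating function. Letting the order of that expansion grow, and
identifying the intensity measure by Abel's theorem, are ideas found in Kevei
\cite{K}. The equation $F'=QF$ used below is the classical equation for the
stationary law of a continuous time branching process with immigration, see
Sevastyanov \cite{S} and Steutel et al.\ \cite{SVW}. Kevei and Kubatovics \cite{KK2}
obtained such a process as a functional limit of the present model. Adding up
one-step errors is the usual way to analyse Euler's method; for general Markov chains
with decreasing steps see Bena\"{\i}m et al.\ \cite{BBC}. Our contribution is the
observation that, for generating functions, this comparison reduces to the identity
\eqref{key}.

Section 2 contains the comparison lemma and the Taylor estimate. Section 3 derives the
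Poisson limit, which is Theorems 1 and 2 of \cite{GIPV}, and Section 4 the compound
Poisson limit, which is Theorems 4 and 5 there. These are all the theorems of
\cite{GIPV} on the INAR(1) process; we do not discuss its statements on triangular
arrays or its example with infinite mean. The continuity theorem is recalled, with
proof, in the Appendix. Theorem and lemma numbers refer to the arXiv versions.

\section{Preliminaries}

For $z\in[0,1]$ put
\[
  F_n(z):=\EE z^{X_n},\qquad G_n(z):=\EE z^{\xi_{n,1}}=1-\varr_n(1-z),\qquad
  H_n(z):=\EE z^{\vare_n}.
\]
Conditioning on $X_{n-1}$ gives
\begin{equation}\label{rec}
  F_n(z)=F_{n-1}(G_n(z))\,H_n(z).
\end{equation}
The balance between immigration and death is measured by
\begin{equation}\label{Qn}
  Q_n(z):=\frac{1-H_n(z)}{G_n(z)-z}
  =\frac{1-H_n(z)}{(1-\varr_n)(1-z)}
  =\sum_{j=0}^\infty\frac{\PP(\vare_n>j)}{1-\varr_n}\,z^j,\qquad z\in[0,1).
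\end{equation}

\begin{Lem}\label{main}
Suppose that \eqref{NC} holds, that $Q$ is continuous on $[0,1]$, and that
$Q_n\to Q$ uniformly on $[0,1)$. Then
\[
  \lim_{n\to\infty}F_n(z)=F(z):=\exp\Big\{-\int_z^1Q(t)\,\dd t\Big\},
  \qquad z\in[0,1].
\]
\end{Lem}

\begin{proof}
Let $z\in[0,1)$ and $w:=G_n(z)$, so that $0<w-z\le1-\varr_n$. By the mean value
theorem, $F(z)=F(w)-(w-z)F'(u)$ for some $u\in(z,w)$. Since
$1-H_n(z)=(w-z)Q_n(z)$, subtracting this from \eqref{rec} gives
\begin{equation}\label{key}
  F_n(z)-F(z)=H_n(z)\big[F_{n-1}(w)-F(w)\big]+(w-z)\big[F'(u)-Q_n(z)F(w)\big].
\end{equation}
The points $u$ and $w$ are within $1-\varr_n$ of $z$, and $F$ and $F'=QF$ are
uniformly continuous. Hence, as $n\to\infty$, the last bracket tends to
$F'(z)-Q(z)F(z)=0$ uniformly in $z$.

Put $\Delta_n:=|F_n-F|$ and fix $\eta>0$. As $0\le H_n\le1$, there is an $N$ such that
\[
  \Delta_n(z)\le\Delta_{n-1}(G_n(z))+\eta\,(G_n(z)-z),\qquad n>N,\quad z\in[0,1]
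\]
(at $z=1$ both sides vanish). When we iterate this down to time $N$, the multiples of
$\eta$ telescope, and we get
\[
  \Delta_n(z)\le\Delta_N(y_n)+\eta\,(y_n-z),\qquad
  y_n:=G_{N+1}(\cdots G_n(z)\cdots).
\]
Now $0\le1-y_n\le\varr_{N+1}\cdots\varr_n\to0$, because $\sum_k(1-\varr_k)=\infty$.
The function $\Delta_N$ is continuous and vanishes at $1$, so
$\limsup_{n}\Delta_n(z)\le\eta$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{Lem}\label{taylor}
If $K\in\NN$, $\varr_n<1$ and $m_{n,K}<\infty$, then
\[
  \bigg|Q_n(z)-\sum_{j=1}^{K-1}\frac{\lambda_{n,j}}{(j-1)!}(z-1)^{j-1}\bigg|
  \le\frac{\lambda_{n,K}}{(K-1)!}(1-z)^{K-1},\qquad z\in[0,1).
\]
\end{Lem}

\begin{proof}
We have $H_n^{(j)}(1)=m_{n,j}$ for $1\le j\le K$, and $0\le H_n^{(K)}\le m_{n,K}$ on
$[0,1]$. So Taylor's formula at $1$ gives
\[
  \bigg|H_n(z)-1-\sum_{j=1}^{K-1}\frac{m_{n,j}}{j!}(z-1)^j\bigg|
  \le\frac{m_{n,K}}{K!}(1-z)^K.
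\]
Divide by $(1-\varr_n)(1-z)$.
\end{proof}

\section{Poisson limit distribution}

We write $\Po(\lambda)$ for the Poisson law with mean $\lambda$, so that $\Po(0)$ is
the unit mass at $0$.

\begin{Thm}[{\cite[Theorems 1 and 2]{GIPV}}]\label{poisson}
Suppose that an inhomogeneous INAR(1) process satisfies \eqref{NC} and
\[
  \lim_{n\to\infty}\frac{m_{n,1}}{1-\varr_n}=\lambda\in[0,\infty),\qquad
  \lim_{n\to\infty}\frac{m_{n,2}}{1-\varr_n}=0 .
\]
Then $X_n\distr\Po(\lambda)$.
\end{Thm}

Bernoulli immigration is the case $m_{n,2}=0$ and needs no separate argument.

\begin{proof}
Lemma \ref{taylor} with $K=2$ gives $|Q_n-\lambda_{n,1}|\le\lambda_{n,2}$ for large
$n$, so $Q_n\to\lambda$ uniformly. By Lemma \ref{main},
$F_n(z)\to\ee^{\lambda(z-1)}$ on $[0,1]$, and the continuity theorem
(Lemma \ref{cont}) applies.
\end{proof}

\section{Compound Poisson limit distribution}

For a finite measure $\mu$ on $\NN$, let $\CP(\mu)$ be the law whose generating
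function is $\exp\{\sum_{j\ge1}\mu\{j\}(z^j-1)\}$. Measures with bounded and with
unbounded support can be handled together.

\begin{Thm}[{\cite[Theorems 4 and 5]{GIPV}}]\label{compound}
Suppose that an inhomogeneous INAR(1) process satisfies \eqref{NC} and one of the
following conditions.
\begin{enumerate}
\item[\textup{(a)}] For some $J\in\NN$, the limits
  $\lambda_j:=\lim_n\lambda_{n,j}\in[0,\infty)$ exist for $j=1,\dots,J$, and
  $\lambda_J=0$. In this case put $\lambda_j:=0$ for $j>J$.
\item[\textup{(b)}] The limits $\lambda_j:=\lim_n\lambda_{n,j}\in[0,\infty)$ exist
  for all $j\in\NN$, and each series in \eqref{mu} converges.
\end{enumerate}
Then
\begin{equation}\label{mu}
  \mu\{j\}:=\frac1{j!}\sum_{i=0}^\infty\frac{(-1)^i}{i!}\lambda_{j+i},
  \qquad j\in\NN,
\end{equation}
defines a finite measure on $\NN$, and $X_n\distr\CP(\mu)$.
\end{Thm}

In case (a) nothing is assumed about moments of order above $J$. The sum in
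\eqref{mu} then ends at $i=J-j-1$, and $\mu$ is carried by $\{1,\dots,J-1\}$.

\begin{proof}
Consider the power series
\begin{equation}\label{Q}
  Q(z):=\sum_{j=1}^\infty\frac{\lambda_j}{(j-1)!}(z-1)^{j-1}.
\end{equation}
Its termwise derivative of order $j-1$ is $\sum_{i\ge0}\lambda_{j+i}(z-1)^i/i!$. This
series converges at $z=0$ by assumption, hence uniformly on $[0,1]$ by Abel's
theorem. Therefore $Q$ is infinitely differentiable on $[0,1]$, and
\begin{equation}\label{der}
  Q^{(j-1)}(0)=j!\,\mu\{j\},\qquad j\in\NN .
\end{equation}
For $K=J$ in case (a), and for every $K$ in case (b), Lemma \ref{taylor} gives
\[
  \limsup_{n\to\infty}\sup_{0\le z<1}|Q_n(z)-Q(z)|
  \le\frac{\lambda_K}{(K-1)!}
  +\sup_{0\le z\le1}\bigg|\sum_{j=K}^\infty\frac{\lambda_j}{(j-1)!}(z-1)^{j-1}\bigg|.
\]
In case (a) the right side is zero. In case (b) it tends to zero as $K\to\infty$, by
the uniform convergence of \eqref{Q}. Thus $Q_n\to Q$ uniformly on $[0,1)$.

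By \eqref{Qn}, each $Q_n$ is a power series in $z$ with non-negative coefficients. By
the continuity theorem the same is true of $Q$ on $[0,1)$, and \eqref{der} identifies
the coefficients:
\[
  Q(z)=\sum_{j=1}^\infty j\mu\{j\}z^{j-1},\qquad \mu\{j\}\ge0 .
\]
Integrating term by term, we find $\sum_j\mu\{j\}=\int_0^1Q(t)\,\dd t<\infty$ and, by
Lemma \ref{main},
\[
  F_n(z)\to\exp\Big\{-\int_z^1Q(t)\,\dd t\Big\}
  =\exp\Big\{\sum_{j=1}^\infty\mu\{j\}(z^j-1)\Big\},\qquad z\in[0,1].
\]
The continuity theorem now gives $X_n\distr\CP(\mu)$.
\end{proof}

The next two remarks, which are not needed above, show how the argument recovers
results of Kevei \cite{K}.

\begin{Rem}
In (b), replace the convergence of \eqref{mu} by
$\limsup_j(\lambda_j/j!)^{1/j}\le1$, and let $0<a<1$. Then \eqref{Q} converges
uniformly on $[a,1]$. Keeping the factor $(1-z)^{K-1}$ in Lemma \ref{taylor}, we get
$Q_n\to Q$ uniformly on $[a,1)$. Since $G_n$ maps $[a,1]$ into itself, the proof of
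Lemma \ref{main} works on that interval. Hence
$F_n(z)\to\exp\{\sum_{j\ge1}\lambda_j(z-1)^j/j!\}$ for $z\in(0,1]$. This is
\cite[Theorem 4]{K} for Bernoulli offspring.
\end{Rem}

\begin{Rem}
Apart from \eqref{rec}, the proof of Lemma \ref{main} uses two properties of the
offspring generating functions: $1-G_n(z)\le\varr_n(1-z)$, and $G_n(z)-z\to0$
uniformly. By convexity, the first holds for every offspring law on $\ZZ_+$ with mean
$\varr_n$. So the lemma holds for general offspring laws having the second property,
with $Q_n$ defined by the first quotient in \eqref{Qn}.

For instance, assume \eqref{NC}, the two moment conditions of Theorem \ref{poisson},
$G_n''(1)/(1-\varr_n)\to\nu\in(0,\infty)$ and $G_n'''(1)/(1-\varr_n)\to0$. Taylor's
formula gives, uniformly in $z$,
\[
  G_n(z)-z=(1-\varr_n)(1-z)\Big(1+\frac\nu2(1-z)+o(1)\Big).
\]
Hence $Q_n(z)\to\lambda/(1+\frac\nu2(1-z))$ uniformly, and
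$F_n(z)\to(1+\frac\nu2(1-z))^{-2\lambda/\nu}$. This is the negative binomial limit of
\cite[Theorem 5]{K}.
\end{Rem}

\section{Appendix}

We have used the continuity theorem, see Feller \cite[Section XI.6]{F}, for
coefficients that need not sum to one. The standard proof covers this case.

\begin{Lem}\label{cont}
Let the series $A_n(z)=\sum_{j\ge0}a_{n,j}z^j$ have non-negative coefficients and
converge on $(0,1)$. If $A_n(z)\to A(z)<\infty$ for every $z\in(0,1)$, then the limits
$a_j:=\lim_n a_{n,j}$ exist, and $A(z)=\sum_{j\ge0}a_jz^j$ on $(0,1)$.
\end{Lem}

\begin{proof}
For $r\in(0,1)$ we have $a_{n,j}\le r^{-j}\sup_kA_k(r)<\infty$. So every subsequence
has a further subsequence along which each $a_{n,j}$ tends to some $a_j$. The same
bound with $r>z$ and dominated convergence give $A(z)=\sum_ja_jz^j$. This identity
determines the $a_j$, which therefore do not depend on the subsequence.
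\end{proof}

\end{document}
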